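# The Depth Needed to Remove Interference in In-Context Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a prompt contains several tasks in sequence, a Transformer must keep the earlier ones from contaminating its answer to the current one. Li, Ding and Hu (2026) computed this interference for one pretrained layer of masked linear self-attention and showed that it persists however many examples each task provides. We determine how much depth removes it. The least depth at which the worst-case long-context error on task $t$ is at most $\varepsilon$ is $\Theta(\min\{t,\log(t/\varepsilon)\})$, with universal constants. The upper bound stacks single-head layers of the same form, with no positional encoding, delimiter, gate or feed-forward block. The lower bound holds for every width, number of heads and choice of weights. Zero interference requires exactly $t$ layers. For finite prompts with $T$ tasks in dimension $d$, polynomially many examples per task and $d+O(\log(T/\varepsilon))$ wide layers give mean squared error $\varepsilon$ on every task, and $\Omega(\log T)$ layers remain necessary.

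## 1 Introduction

In-context learning lets a model with frozen weights infer a task from examples in its prompt. Linear attention on regression prompts is a standard setting for studying this ability (von Oswald et al., 2023; Zhang et al., 2024). A long prompt, however, may move from one task to another without announcing the change.

Li, Ding and Hu (2026) formalize this situation as *in-context continual learning*. Their main theorem gives the error on task $t$ of a single masked linear attention layer whose weights come from single-task pretraining. Its variance term vanishes as the number $M$ of examples per task grows. Its bias term does not, because the layer estimates the average of the first $t$ tasks. They interpret this bias as an inherent limit of attention.

That theorem concerns one depth and one choice of weights, and it is not evident what a deeper network can do. The tokens carry no position or task identifier, and the current task occupies only a $1/t$ fraction of each prefix average at its query.

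> ***How many layers of masked linear attention are needed to separate the current task from its predecessors?***

We answer this question up to universal constants. Our contributions are the following.

- **Optimal depth.** Long-context error $\varepsilon$ on task $t$ takes $\Theta(\min\{t,\log(t/\varepsilon)\})$ layers, and zero error takes exactly $t$. Extra width and extra heads save at most a constant factor in depth (Theorem 4.2).
- **Finite-context guarantees.** In fixed dimension and at fixed accuracy, $\Theta(\log T)$ layers are necessary and sufficient with polynomially many examples per task. The guarantee is for the expected squared error on Gaussian inputs (Theorem 4.3).
- **Forgetting at every depth.** In the long-context limit, a network that removes interference must answer a repeated old query according to the last task (Corollary 4.4).

The constructions turn the running variance of the tasks into a nondecreasing clock, and use that clock to discount old examples. The lower bounds show that the response of a shallow network cannot depend sharply on when a task began.

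## 2 Related Work

**Theory of causal attention.** The closest work is Li, Ding and Hu (2026), whose prompts, layers and error measures we use. Von Oswald et al. (2023) showed that a linear attention layer can perform a gradient step, and we use that layer as a component. Ding et al. (2024) relate deep causal stacks of such layers to online gradient descent. Chowdhury (2026) studies position bias through powers of the Cesàro matrix. Causal masks are known to reveal position (Haviv et al., 2022), for example through the variance of attention outputs (Chi et al., 2023). Our clock uses the variance between tasks, which survives as $M\to\infty$.

**In-context learning with changing tasks.** Li et al. (2025) weight tasks using gates and delimiters, and Qin et al. (2026) use a forgetting gate to track drift. Dudley et al. (2026) approximate the Bayes predictor for one change point at constant depth, using positional encodings, feed-forward blocks and bounded inputs. These results add a mechanism for locating or discounting old examples. We determine the depth needed to build one from linear attention alone.

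**Depth bounds and proof techniques.** A depth-$L$ linear attention network has degree at most $3^L$. Gai et al. (2026) use this to find the optimal depth for exact representation without a mask. Degree alone does not give our lower bound, since the predictor that averages over the current task is only cubic. We adapt the Markov-inequality argument for the approximate degree of OR (Nisan and Szegedy, 1994), applying it to the time of a task change. We also linearize at zero labels, as Young (2026) does for a different problem. Our upper bounds use the Reynolds identity (Rota, 1964), uncomputation (Bennett, 1973), and computation in occupied registers (Ben-Or and Cleve, 1992; Buhrman et al., 2014).

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean norm. The letters $C,c$ denote positive universal constants that may change between occurrences. Logarithms are natural unless a base is shown.

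### 3.1 Deep Masked Linear Attention

**Definition 3.1 (Network).** A network of depth $L$ embeds tokens $z_j\in\mathbb R^{d+1}$ as $p_j=Ez_j\in\mathbb R^D$. For $l=1,\dots,L$ it applies
$$
p_j\leftarrow p_j+\sum_h W_{l,h}\Big(\frac1j\sum_{i\le j}p_ip_i^\top\Big)V_{l,h}\,p_j ,
$$
and it outputs $r^\top p_j$. The width $D$, the number of heads, and $E,W_{l,h},V_{l,h},r$ are arbitrary.

A network is *plain* if it has one head per layer, takes the tokens unchanged, and outputs the label coordinate. When $d<5$, we first pad the inputs with zeros to dimension $5$.

Thus, for $d\ge5$, a plain network is exactly a stack of the width-$(d+1)$ layers $f_{\rm MSA}$ of Li, Ding and Hu (2026).

### 3.2 In-Context Continual Learning

**Definition 3.2 (Prompt).** Fix tasks $w_1,\dots,w_T\in\mathbb R^d$. Block $t$ consists of $M$ demonstrations $(x,w_t^\top x)$ followed by a query $(x_{t,q},0)$. All inputs are independent $\mathcal N(0,\Lambda)$ vectors, with $\Lambda\succ0$. The prompt is the concatenation of the blocks. The tasks are *admissible* if $w_t^\top\Lambda w_t\le1$ for all $t$.

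As in the one-layer theory, the weights may depend on $\Lambda$. The change of coordinates $x\mapsto\Lambda^{-1/2}x$, $w\mapsto\Lambda^{1/2}w$ can be absorbed into the weights, and it preserves plainness. We therefore take $\Lambda=I$ without loss of generality.

**Performance evaluation.** Let $\hat y_{t,q}$ be the output at the query of block $t$. Let $\hat Y_{t,q}$ be the output when that query is repeated after block $T$.

**Definition 3.3 (Generalization, forgetting and interference).** Set
$$
G_t=\mathbb E(\hat y_{t,q}-w_t^\top x_{t,q})^2,\qquad
F_t=\mathbb E(\hat Y_{t,q}-\hat y_{t,q})^2,\qquad
\mathcal B_t=\sup_{\text{admissible tasks}}\ \lim_{M\to\infty}G_t .
$$

The weights are held fixed in the limit. Always predicting zero gives $\mathcal B_t=1$.

## 4 Main Results

We first compute the long-context prediction of an arbitrary network. We then optimize its error at each depth, treat finite prompts, and turn to forgetting.

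### 4.1 Generalization

For $u\in(0,T]$ put $w(u)=w_{\lceil u\rceil}$ and
$$
\mathcal Cf(u)=\frac1u\int_0^uf(v)\,dv,\qquad \bar w=\mathcal Cw,\qquad
Z=\begin{pmatrix}I&w\\ w^\top&|w|^2\end{pmatrix}.
$$

**Lemma 4.1 (Prediction at any depth).** Define $A_0=E$ and
$$
A_l=A_{l-1}+\sum_hW_{l,h}\,\mathcal C(A_{l-1}ZA_{l-1}^\top)\,V_{l,h}A_{l-1}. \tag{1}
$$
Let $\hat w(u)$ consist of the first $d$ entries of $A_L(u)^\top r$. For a fixed network and fixed $T$, uniformly over admissible tasks,
$$
\hat y_{t,q}=\hat w(t)^\top x_{t,q}+O(M^{-1/2}),\qquad
\hat Y_{t,q}=\hat w(T)^\top x_{t,q}+O(M^{-1/2})
$$
in $L^2$. In particular, $G_t\to|\hat w(t)-w_t|^2$.

*Remark.* The proof is in Appendix B. For the layer of Li, Ding and Hu (2026) with long pretraining prompts, $\hat w=\bar w$. This recovers their bias $|t^{-1}\sum_{s\le t}w_s-w_t|^2$, whose worst case is $4(1-1/t)^2$.

**Theorem 4.2 (Optimal depth for task $t$).** Let $d\ge1$, $t\ge2$ and $0<\varepsilon\le1/2$. The least depth of a network with $\mathcal B_t\le\varepsilon$ is
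$$
\Theta\big(\min\{t,\ \log(t/\varepsilon)\}\big),
$$
with universal constants. The same holds among plain networks. More precisely:

**(a)** For every $T\ge2$, one plain network of depth $O(\log(T/\varepsilon))$ has $\mathcal B_s\le\varepsilon$ for all $s\le T$.

**(b)** A depth-$L$ network with $\mathcal B_t=0$ exists if and only if $L\ge t$. A plain network achieves $\mathcal B_t=0$ with at most $5t$ layers.

**(c)** Every depth-$L$ network satisfies $\mathcal B_t\ge1-C\,3^{7L}/t$. If $L\le t/2$, it also satisfies $\mathcal B_t\ge144^{-L}/9$.

The proof is in Appendices C and D. The next theorem, proved in Appendices E and F, takes no limit in $M$.

**Theorem 4.3 (Finite context).**

**(a)** For $T\ge2$, $d\ge1$ and $0<\varepsilon\le1/2$, there is a network of depth $d+O(\log(T/\varepsilon))$, with width and number of heads at most $(Td/\varepsilon)^C$, such that
$$
G_t\le\varepsilon\quad\text{for all } t\le T,\ \text{all admissible tasks, and all } M\ge(Td/\varepsilon)^C .
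$$

**(b)** For all $M,t,d\ge1$, every depth-$L$ network, even one chosen with knowledge of $M$ and $t$, satisfies
$$
\sup_{\text{admissible tasks}}G_t\ \ge\ 1-\frac{C\,9^L\log^2(2tMd)}{t}.
$$

These results separate the roles of three resources.

**(1) *Depth.* Interference is removed at logarithmic depth.** Below a small multiple of $\log t$ layers, no network does appreciably better in the worst case than predicting zero. A large multiple of $\log T$ layers makes the interference polynomially small on all $T$ tasks at once.

**(2) *Context length.* Polynomially many examples suffice.** For fixed $d$ and $\varepsilon$, the optimal depth is $\Theta(\log T)$ throughout the range $(Td/\varepsilon)^C\le M\le\exp(T^{1/3})$.

**(3) *Task similarity.* No alignment is needed.** The upper bounds cover repeated, nearly equal, orthogonal and opposite tasks, in every order.

### 4.2 Forgetting

**Corollary 4.4 (Forgetting at any depth).** Every network and every admissible task sequence satisfy
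$$
\Big|\lim_{M\to\infty}\sqrt{F_t}-|w_T-w_t|\Big|\le\sqrt{\mathcal B_t}+\sqrt{\mathcal B_T}.
$$

*Proof.* By Lemma 4.1 the limit is $|\hat w(T)-\hat w(t)|$. Apply the triangle inequality. $\square$

For the network of Theorem 4.2(a), forgetting is therefore essentially the squared distance between the old task and the last one.

### 4.3 Summary

The table lists the depth required for each goal, with $\varepsilon\le1/2$.

| Goal | Necessary depth | Sufficient depth |
|---|---|---|
| $\mathcal B_t\le\varepsilon$ | $\Omega(\min\{t,\log(t/\varepsilon)\})$ | The same order, with a plain network |
| $\mathcal B_t=0$ | $t$ | $t$, or $5t$ with a plain network |
| $G_t\le\varepsilon$ for all $t\le T$, with $M=\operatorname{poly}(Td/\varepsilon)$ | $(\frac12-o(1))\log_3T$ for fixed $d,\varepsilon$ | $d+O(\log(T/\varepsilon))$ |

## 5 Conclusion

Masked linear attention can remove inter-task interference without positional information, and we have determined the order of the depth required. The results concern noiseless bounded tasks and the existence of weights. We do not show that training finds those weights, and we report no experiments. The plain construction uses very large weights, and we prove a polynomial bound on $M$ only for the wide construction. The leading constant in the depth, and whether the additive $d$ in Theorem 4.3(a) can be removed, remain open.

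## A Useful Lemmas

We use three classical inequalities for a polynomial $p$ of degree at most $m$ (Borwein and Erdélyi, 1995; Janson, 1997).

- *Markov:* $\|p'\|_J\le2m^2\|p\|_J/|J|$, where $\|\cdot\|_J$ is the supremum norm on an interval $J$.
- *Bernstein:* $|p'(0)|\le m\|p\|_{[-1,1]}$.
- *Hypercontractivity:* $\|p\|_{L^4}\le3^{m/2}\|p\|_{L^2}$ when the variables of $p$ are jointly Gaussian.

Write $\mathcal D=u\,\frac{d}{du}$. For bounded piecewise continuous $f,g$,
$$
\mathcal D\mathcal Cf=f-\mathcal Cf,\qquad
\mathcal C^kf(u)=\frac1u\int_0^u f(v)\frac{\log^{k-1}(u/v)}{(k-1)!}\,dv, \tag{2}
$$
$$
\mathcal Cf\cdot\mathcal Cg=\mathcal C\big(f\,\mathcal Cg+g\,\mathcal Cf-\mathcal Cf\,\mathcal Cg\big). \tag{3}
$$
The formulas in (2) follow by differentiation and by Fubini's theorem. Equation (3) is the Reynolds identity. To check it, multiply both sides by $u$ and differentiate.

**Lemma A.1 (Clock).** Let $T\ge2$ and $K=\lceil2\log T\rceil$. For admissible tasks define
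$$
q=\mathcal C|w|^2-|\bar w|^2,\qquad h=\sum_{k=0}^{K-1}2^{k-K}\mathcal C^kq,\qquad\varphi=\mathcal C^2h,\qquad\Delta_t=\max_{s\le t}|w_s-w_t| .
$$
Then $q,h,\varphi$ take values in $[0,1]$ and vanish on $(0,1]$. The function $\varphi$ is nondecreasing, and
$$
\varphi(t)-\varphi(t-1)\ge\frac{\Delta_t^2}{24T^5}\qquad(2\le t\le T).
$$

*Proof.* The number $q(u)$ is the variance of $w$ on $(0,u]$, which gives the first assertion. By (2),
$$
2^{K+2}\mathcal D\varphi=4\,\mathcal Cq+\sum_{k=2}^K2^k\mathcal C^kq-2^{K+1}\mathcal C^{K+1}q .
$$
Since $q\ge0$ is supported in $[1,T]$, the integral formula gives $\mathcal C^{K+1}q\le\frac{\log T}K\mathcal C^Kq\le\frac12\mathcal C^Kq$. As $K\ge2$, it follows that $\mathcal D\varphi\ge2^{-K}\mathcal Cq\ge0$.

For $u=t-1+a$ with $0\le a\le1$, and any $s<t$,
$$
uq(u)=\min_v\int_0^u|w-v|^2\ge\min_v\big(|w_s-v|^2+a|w_t-v|^2\big)\ge\frac a2|w_s-w_t|^2 .
$$
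Hence $q(u)\ge a\Delta_t^2/(2T)$ and $\mathcal Cq(u)\ge a^2\Delta_t^2/(4T^2)$. Integrate $\varphi'\ge2^{-K}\mathcal Cq/T$ over $[t-1,t]$ and use $2^K\le2T^2$. $\square$

**Lemma A.2 (Weighted averages).** Let $0=H(0)\le H(1)\le\dots\le H(t)$, and set
$$
w_H=\sum_{s=1}^t\frac{sH(s)-(s-1)H(s-1)}t\,w_s .
$$
For admissible tasks, $|w_H-w_t|\le|H(t)-1|+\Delta_tH(t-1)$.

*Proof.* The weights are nonnegative and sum to $H(t)$. Those with $s<t$ sum to at most $H(t-1)$. $\square$

The next lemma is a simple case of the Markov inequalities for exponential sums (see Borwein and Erdélyi, 1995). We prove the form that we need.

**Lemma A.3.** Suppose $\prod_{i=1}^k(\frac d{dv}-\lambda_i)F=0$, where $k\ge2$, $n\ge1$ and $|\lambda_i|\le n$. On $J=[0,1/(2kn)]$ we have $\|F'\|_J\le Ck^3n\|F\|_J$.

*Proof.* Assume $F\ne0$. Put $f(a)=F(a/(2kn))$ and normalize so that $\max_{i<k}|f^{(i)}(0)|=1$. Since $(1+\frac1{2k})^k-1<1$, the differential equation gives $|f^{(i)}(0)|\le1$ for all $i$ by induction.

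Let $p$ be the Taylor polynomial of $f$ of degree $m=8k$. On $[0,1]$, both $\|f-p\|$ and $\|f'-p'\|$ are at most $2/m!$. Iterating Markov's inequality gives $1\le(2m^2)^k\|p\|$. Since $m\ge16$, we have $m!\ge(m/e)^m\ge4(2m^2)^k$, so both errors are at most $\|p\|/2$. Therefore $\|f'\|\le(2m^2+\frac12)\|p\|\le(4m^2+1)\|f\|$. Rescale. $\square$

**Lemma A.4 (A jump on a grid).** Suppose $\|F'\|_J\le A\|F\|_J$, and every point of $J$ is within $\delta$ of a point of $J$ where $|F|\le3$. Suppose $F(a)=0$ and $F(a')\ge1-\sqrt\varepsilon$ for some $a,a'\in J$ with $|a-a'|\le\delta$. Then $\varepsilon\ge1-12A\delta$.

*Proof.* We may assume $A\delta\le1/2$. Then $\|F\|_J\le3+A\delta\|F\|_J$ gives $\|F\|_J\le6$, so $1-\sqrt\varepsilon\le6A\delta$. Now use $\varepsilon\ge2\sqrt\varepsilon-1$. $\square$

## B Proof of Lemma 4.1

By induction and (2), each $A_l$ is bounded, constant on $(0,1]$ and Lipschitz, uniformly over admissible tasks. Put $u_j=j/(M+1)$. After $l$ layers, token $j$ equals $A_{l,j}z_j$. Here $A_{l,j}$ obeys (1) with $\mathcal C(A_lZA_l^\top)$ replaced by
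$$
\frac1j\sum_{i\le j}A_{l,i}z_iz_i^\top A_{l,i}^\top .
$$
We claim that $A_{l,j}-A_l(u_j)=O(j^{-1/2})$ in every $L^p$ with $p<\infty$, for $j\le T(M+1)$. This is trivial for $l=0$. Assume it for $l$.

By Hölder's inequality, replacing $A_{l,i}$ by $A_l(u_i)$ in the average costs $O(j^{-1}\sum_{i\le j}i^{-1/2})=O(j^{-1/2})$. The resulting summands are independent and have bounded moments. Their average is therefore within $O(j^{-1/2})$ of its mean in $L^p$.

That mean is within $O(1/M)=O(j^{-1/2})$ of $\mathcal C(A_lZA_l^\top)(u_j)$. Indeed, $A_l$ is Lipschitz, $Z$ is constant on each $(u_{i-1},u_i]$, and $\mathbb Ez_iz_i^\top=Z(u_i)$ except at queries. Queries form at most a $1/(M+1)$ fraction of any prefix. Another application of Hölder's inequality proves the claim for $l+1$.

Taking $j=t(M+1)$ gives the first formula. Appending the repeated query changes each average by $O(1/M)$ in every $L^p$, by the same induction. This gives the second formula. $\square$

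## C Proof of the Upper Bounds in Theorem 4.2

In recursion (1), each coordinate of the token at time $u$ is a linear form in $(x,y)$. We call these forms *rows*, and denote them by $X_1,X_2,\dots$ and $Y$. Initially $X_k=x_k$ and $Y=y$. Padding coordinates have $x_k=0$ and task component zero. For forms $a,b$ put
$$
\langle a,b\rangle=\mathcal C(\mathbb E[ab]),\qquad x\sim\mathcal N(0,I),\quad y=w(u)^\top x .
$$
Let $a,b,c$ be fixed linear combinations of the current rows. With $W$ and $V$ of rank one, a single-head layer adds $\langle a,b\rangle c$ to any chosen row. With $W$ of rank one and $V$ general, it adds $\sum_{k,k'}V_{kk'}\langle a,X_k\rangle X_{k'}$. We use only these two kinds of layer.

### C.1 Logarithmic depth

Let $\eta>0$ be a parameter that will be chosen last. Each $O(\eta)$ below is uniform in $u$ and in the admissible tasks.

**Step 1: storing the variance.** Let $\mathcal I$ be the set of input coordinates, including padding. For $(p,S)=(3,\mathcal I\setminus\{3\})$, and then for $(p,S)=(4,\{3\})$, apply these four layers in order:
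$$
\begin{aligned}
&\text{(i)}\ \ X_2\leftarrow X_2-\eta\langle X_p-Y,X_p-Y\rangle X_1, &&\text{(ii)}\ \ X_p\leftarrow X_p+\textstyle\sum_{k\in S}\langle Y,X_k\rangle X_k,\\
&\text{(iii)}\ \ X_2\leftarrow X_2+\eta\langle X_p-Y,X_p-Y\rangle X_1, &&\text{(iv)}\ \ X_p\leftarrow X_p-\textstyle\sum_{k\in S}\langle Y,X_k\rangle X_k .
\end{aligned}
$$
Finish with $X_2\leftarrow X_2+\eta\langle Y,Y\rangle X_1$.

At $\eta=0$, layer (iv) undoes layer (ii). Writing $w^{(k)}$ for the $k$th component of $w$, layer (ii) changes $\langle X_p-Y,X_p-Y\rangle$ by
$$
\sum_{k\in S}\mathcal C\big((\bar w^{(k)})^2-2w^{(k)}\bar w^{(k)}\big)=-\sum_{k\in S}(\bar w^{(k)})^2,
$$
where we used (3). The two sets $S$ partition $\mathcal I$, and all rows are polynomials in $\eta$ with bounded coefficients. After these nine layers, therefore,
$$
X_1=x_1,\qquad X_2=x_2+\eta(q+O(\eta))x_1,\qquad X_k=x_k+O(\eta)\ \ (k\ge3),\qquad Y=y .
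$$
No row $X_k$ involves $y$.

**Step 2: running a program in the input rows.** Consider programs with three registers, each holding a function of $u$. An instruction has the form $R\leftarrow f\cdot\mathcal Cg$, where $f,g$ are fixed linear combinations of $1$, $q$ and the other two registers.

*Claim.* Let $g^*$ be a linear combination of $1$, $q$ and the registers after $\ell$ instructions. Then $2\ell+1$ layers multiply $Y$ by $\mathcal Cg^*+O(\eta)$ and leave every $X_k$ unchanged.

Call the coefficient of $x_1$ in a form its *content*. For a form $a$ that does not involve $y$, the function $\langle a,X_1\rangle$ is $\mathcal C$ applied to the content of $a$. The other coefficients of $a$, however large, do not enter.

Represent $1$ by $X_1$, $q$ by $X_2/\eta$, and the initially zero registers by $X_3,X_4,X_5$. Suppose that $\tilde f,\tilde g$ represent $f,g$, meaning that their contents are $f+O(\eta)$ and $g+O(\eta)$. Execute instruction number $i$ by
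$$
X_R\leftarrow X_R+\eta^{-i}\langle\tilde g,X_1\rangle\tilde f,
$$
and from then on represent $R$ by $\eta^iX_R$. The old content of $X_R$ was $O(\eta^{-(i-1)})$, so the new representative has content $f\,\mathcal Cg+O(\eta)$.

After the last instruction, apply $Y\leftarrow Y+\langle\tilde g^*-X_1,X_1\rangle Y$. Each instruction layer changed one input row by an amount determined by the other input rows. Repeating those layers in reverse order with opposite signs restores the input rows exactly. This proves the claim.

**Step 3: three multipliers.** Let $n\ge2$ be a power of two, let $\delta=n^{-3/4}$, and put $\psi_\pm=1\pm\delta\varphi$.

Run $R\leftarrow\mathcal C(q+2R')$ a total of $K-1$ times, alternating between two registers. Then $h=2^{-K}(q+2R)$. One more instruction stores $\mathcal Ch$ in another register. By (2),
$$
\psi_\pm=\mathcal C(1\pm\delta\,\mathcal Ch),\qquad
\psi_++(n+1)\mathcal D\psi_+=\mathcal C\big(1+\delta\,\mathcal Ch+(n+1)\delta(h-\mathcal Ch)\big).
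$$
If one register holds $f$, two instructions put $\mathcal Cf$ and then $(2f-\mathcal Cf)\,\mathcal Cf$ in the other two. By (3), the average of the latter is $(\mathcal Cf)^2$. Repeating this squaring $\log_2n$ times shows that the claim applies, with $\ell=O(K+\log n)$, to each of
$$
\psi_++(n+1)\mathcal D\psi_+,\qquad\psi_+^n,\qquad\psi_-^n .
$$

**Step 4: prediction.** Multiply $Y$ by the first two of these functions. Their product is $(u\psi_+^{n+1})'$. Apply $Y\leftarrow Y+\sum_k\langle Y,X_k\rangle X_k$, and then multiply $Y$ by $\psi_-^n$. Since $y=0$ at a query,
$$
\hat w(t)=\frac{\psi_-(t)^n}t\int_0^t(u\psi_+^{n+1})'\,w\,du+O(\eta)=w_H+O(\eta),
$$
where $H(s)=\psi_+(s)^{n+1}\psi_-(t)^n$ for $s\ge1$.

By Lemma A.1, $H$ is nondecreasing and $1-n\delta^2\le H(t)\le1+\delta$. Moreover,
$$
H(t-1)\le2\exp\!\big(-n^{1/4}\Delta_t^2/(24T^5)\big).
$$
Lemma A.2 and the inequality $2\Delta e^{-a\Delta^2}\le a^{-1/2}$ give $|w_H-w_t|\le6T^{5/2}n^{-1/8}$.

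Choose $n\le(T/\varepsilon)^C$ so that this is at most $\sqrt\varepsilon/2$. Then choose $\eta$ so that the $O(\eta)$ term is at most $\sqrt\varepsilon/2$. The depth is $O(K+\log n)$ regardless of $\eta$. This proves Theorem 4.2(a). $\square$

### C.2 Exact recovery

Let $\mathbf 1_s$ be the indicator of $u>s$, and let $\Pi(\zeta)=\sum_{k=1}^Lc_k\zeta^k$. By (2), for $1\le s\le t$ and $v_s=\log(t/s)$,
$$
\Pi(\mathcal C)\mathbf 1_0(t)=Q(0),\qquad
\Pi(\mathcal C)\mathbf 1_s(t)=Q(0)-e^{-v_s}Q(v_s),\qquad
Q(v)=\sum_{k=1}^Lc_k\sum_{i<k}\frac{v^i}{i!}. \tag{4}
$$
Every polynomial $Q$ of degree less than $L$ arises in this way. Take $L=t$ and $Q(v)=\prod_{s=1}^{t-1}(1-v/v_s)$. Then $\Pi(\mathcal C)\mathbf 1_s(t)=1$ for $0\le s<t$. These indicators span the task sequences on $(0,t]$ coordinatewise, so $\Pi(\mathcal C)w(t)=w_t$.

To implement $\Pi(\mathcal C)$, embed a second copy $Y'$ of the label. Layer $l$ subtracts $\sum_k\langle Y',X_k\rangle X_k$ from $Y'$ and adds $a_l$ times the same form to $Y$. This takes one head and gives
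$$
\hat w=\sum_{l=1}^ta_l\,\mathcal C(1-\mathcal C)^{l-1}w .
$$
Suitable $a_l$ yield $\Pi(\mathcal C)w$, so $t$ layers suffice. A plain network with $d<5$ can create $Y'$ in a padding row with one extra layer.

For a plain network with $d\ge5$, keep the input rows fixed and write $Y=g(u)^\top x$ on demonstrations. One layer maps $g$ to $(I+A\mathcal C)g$, for any constant matrix $A$. Factor $1-\Pi$ into real linear and quadratic factors with constant term $1$. Each linear factor takes one layer. For a quadratic factor, use
$$
\begin{pmatrix}1&b\zeta\\0&1\end{pmatrix}
\begin{pmatrix}1+a\zeta&-b\zeta\\\zeta&1\end{pmatrix}
\begin{pmatrix}1&0\\-\zeta&1\end{pmatrix}
=\begin{pmatrix}1+a\zeta+b\zeta^2&0\\0&1\end{pmatrix}.
$$
Three layers thus apply the factor to any $\lfloor d/2\rfloor$ or fewer coordinates, and nine apply it to all of them. After at most $9t/2$ layers, $Y=y-(\Pi(\mathcal C)w)^\top x$. The layer $Y\leftarrow Y-2\langle X_1,X_1\rangle Y$ corrects the sign. The total is at most $5t$. $\square$

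## D Proof of the Lower Bounds in Theorem 4.2

At depth zero, $\hat w$ does not depend on the tasks, so $\mathcal B_t\ge1$. Let $L\ge1$ and $n=3^L$. We test the network on $w=b\,\mathbf 1_se_1$, where $b\in[-1,1]$ and $0\le s\le t$. Let $f_s(b)$ be the first component of $\hat w(t)$. Then
$$
|f_s(b)-b|\le\sqrt{\mathcal B_t}\qquad(s<t). \tag{5}
$$

**Dependence on $t$.** Let $s\ge1$. We claim that $A_l$ is constant on $(0,s]$, and that for $u>s$ its entries are polynomials in $v=\log(u/s)$ and $e^{-v}$. Their total degree is at most $(3^l-1)/2$, and their coefficients do not depend on $s$.

Indeed, a function equal to $a$ before $s$ and to $g(v)$ afterwards has average $e^{-v}(a+\int_0^vg(v')e^{v'}dv')$ for $u>s$. This operation preserves polynomials in $(v,e^{-v})$ and raises their degree by at most one. A layer of (1) therefore takes degree $k$ to at most $3k+1$, which proves the claim.

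Consequently $\frac12(f_s(1)-f_s(-1))=F(v_s)$ for a single function $F$, and $F$ is annihilated by $\prod_{i=0}^{n-1}(\frac d{dv}+i)^n$. Continuity of $A_L$ gives $F(0)=0$. By (5), $|F(v_s)-1|\le\sqrt{\mathcal B_t}$ for $1\le s<t$.

We may assume $\mathcal B_t\le1$ and $t\ge4n^3$, since otherwise the first bound in (c) is trivial. The interval $J=[0,1/(2n^3)]$ then contains $v_t=0$ and $v_{t-1}\le2/t$. Each point of $J$ is within $2/t$ of some $v_s\in J$. Lemma A.3 with $k=n^2$ gives $\|F'\|_J\le Cn^7\|F\|_J$. Lemma A.4 now yields $\mathcal B_t\ge1-Cn^7/t$.

**Dependence on $\varepsilon$.** By (1), $f_s$ is a polynomial in $b$ of degree at most $n$. Bernstein's inequality and (5) give
$$
|f_s'(0)-1|\le\gamma:=n\sqrt{\mathcal B_t}\qquad(s<t).
$$
At $b=0$, all matrices in (1) are constant in $u$. Differentiating (1) in $b$ shows inductively that the entries of $\partial_bA_l|_{b=0}$ are linear combinations of $\mathcal C\mathbf 1_s,\dots,\mathcal C^l\mathbf 1_s$, with coefficients independent of $s$. By (4), there is a polynomial $Q$ of degree less than $L$ with
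$$
|Q(0)-1|\le\gamma,\qquad|Q(v_s)|\le2\gamma\,t/s\quad(1\le s<t).
$$
If $\mathcal B_t=0$, then $Q$ is nonzero and has $t-1$ distinct zeros. Hence $L\ge t$, which completes (b).

Suppose instead that $L\le t/2$. The nodes $a_i=v_{t-i}$, for $i\in[L]$, satisfy $a_i\le2i/t$, $|a_i-a_k|\ge|i-k|/t$ and $|Q(a_i)|\le4\gamma$. Lagrange interpolation gives
$$
|Q(0)|\le4\gamma\sum_{i=1}^L\prod_{k\ne i}\frac{2k}{|k-i|}
=4\gamma\,2^{L-1}\sum_{i=1}^L\binom Li\le2\gamma\,4^L .
$$
Thus $1\le3\cdot12^L\sqrt{\mathcal B_t}$, which completes (c).

Finally, suppose $\mathcal B_t\le\varepsilon\le1/2$. Then $L\ge1$, and (c) gives $\log t=O(L)$. It also gives either $L>t/2$ or $\log(1/\varepsilon)=O(L)$. Together with (a) and (b), this proves Theorem 4.2. $\square$

## E Proof of Theorem 4.3(a)

With finite $M$, averages over the first few tokens are not concentrated. We handle this by computing the variance through a determinant that vanishes exactly on those tokens. We also replace the exponentials of Appendix C by bounded polynomials.

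Write $a\lesssim b$ for $a\le(Td/\varepsilon)^Cb$. Put $N=T(M+1)$, $u_j=j/(M+1)$ and $\tau=M^{-1/4}$. Throughout, $M$ is at least a sufficiently large universal power of $Td/\varepsilon$. Let $\xi_j$ be the square of the first coordinate of $z_j$, and define
$$
S_j=\frac1j\sum_{i\le j}z_iz_i^\top,\qquad(\mathcal Af)_j=\frac1j\sum_{i\le j}\xi_if_i .
$$

**Step 1: the network.** Store a scalar sequence $f$ as a block of $d+1$ rows equal to $f_jz_j$. The input stores the sequence $1$. Linear combinations of stored sequences can be read at no cost. If $f$ and $g$ are stored, then $d+1$ heads add $g\,\mathcal Af$, or $g$ times an entry of $S$, to a fresh block. Any number of these operations fit in one layer.

The Faddeev–LeVerrier recursion states that
$$
P_1=I,\qquad P_{k+1}=SP_k-\frac{\operatorname{tr}(SP_k)}kI,\qquad
\det S=\frac{(-1)^d}{d+1}\operatorname{tr}(SP_{d+1}).
$$
It stores $\hat q_j=\det S_j$ in $d+1$ layers. Another $K$ layers store
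$$
f_1=\mathcal A\hat h,\qquad\hat h=\sum_{k=0}^{K-1}2^{k-K}\mathcal A^k\hat q .
$$

For $k\ge1$ put $U_k(a)=1-\mathsf T_k(1-a)$, where $\mathsf T_k$ is the Chebyshev polynomial. Then $U_1(a)=a$ and $0\le U_k\le2$ on $[0,2]$. For $l\ge1$ and $k-l\in\{0,1\}$,
$$
U_{k+l}=2U_k+2U_l-2U_kU_l-(k-l)U_1 .
$$
Following (3), define $f\star g=f\,\mathcal Ag+g\,\mathcal Af-\mathcal Af\,\mathcal Ag$ and
$$
f_{k+l}=2f_k+2f_l-2f_k\star f_l-(k-l)f_1 . \tag{6}
$$
Let $n$ be the least power of two with $7T^{5/2}n^{-1/4}\le\sqrt\varepsilon/4$, so that $n\lesssim1$. A round of $\star$ products takes two layers, and $\log_2(2n)$ rounds store all $f_k$ with $k\le2n$. Set $f_0=1$ and $U_0=1$.

Expand
$$
\kappa(a,b):=\big(1-(a-b)^2/4\big)^n=\sum_{k,l=0}^{2n}c_{kl}U_k(a)U_l(b).
$$
Since $|\kappa|\le1$ on $[0,2]^2$, its Chebyshev coefficients are at most $4$ in absolute value. Hence $\sum|c_{kl}|\lesssim1$. Two final layers compute $\omega_j^\top x_j$, where $z_j=(x_j,y_j)$ and
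$$
\omega_j=\sum_{k,l}c_{kl}\,(\mathcal Af_l)_j\cdot\frac1j\sum_{i\le j}f_{k,i}\,y_ix_i .
$$
The first forms the inner products with $x_j$, and the second multiplies them by $c_{kl}\mathcal Af_l$ and sums. The network has the stated size, and its weights do not depend on $M$.

**Step 2: a good event.** Let $\mathcal E$ be the event that every squared input coordinate is at most $M^{1/8}$, and that every entry of $\sum_{i\le j}(z_iz_i^\top-Z(u_i))$ is at most $M^{3/4}$ in absolute value for all $j\le N$.

Queries contribute at most $T$ to the mean of such an entry. The summands are independent with bounded subexponential norms. The Gaussian and Bernstein tail bounds give
$$
\mathbb P(\mathcal E^c)\le CNd^2\big(e^{-M^{1/8}/2}+e^{-c\sqrt M/T}\big)\le e^{-M^{1/9}} .
$$

Steps 3 to 5 take place on $\mathcal E$. Put $\|f\|_{\rm BV}=\|f\|_\infty+\sum_{j<N}|f_{j+1}-f_j|$. Summation by parts gives, for every sequence $f$ and every $j\ge M$,
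$$
\Big|\frac1j\sum_{i\le j}f_i\,(z_iz_i^\top-Z(u_i))\Big|\le\tau\|f\|_{\rm BV}\quad\text{entrywise}. \tag{7}
$$
In particular, $|(\mathcal A1)_j-1|\le\tau$ for $j\ge M$. If $f$ vanishes on $[M]$, then the identity $(\mathcal Af)_j-(\mathcal Af)_{j-1}=(\xi_jf_j-(\mathcal Af)_j)/(j-1)$ yields
$$
\|\mathcal Af\|_\infty\le2\|f\|_\infty,\qquad\|\mathcal Af\|_{\rm BV}\le CT\|f\|_\infty . \tag{8}
$$

**Step 3: the clock.** The first $M$ tokens lie in the hyperplane $y=w_1^\top x$. Thus $\hat q$, and every $f_k$ with $k\ge1$, vanish on $[M]$.

By the Schur complement formula, $\det\mathcal CZ=q$. The matrix $\mathcal CZ$ has $d-1$ eigenvalues equal to $1$ and two more in $[0,2]$. Every matrix within operator distance $1/d$ of it therefore has adjugate of norm at most $4e$. Together with (7), this gives $|\hat q_j-q(u_j)|\le Cd^2\tau$ for all $j$.

Each function $g=\mathcal C^kq$ is bounded by $1$ and is $C$-Lipschitz. Suppose that $f$ vanishes on $[M]$ and is uniformly within $\beta$ of $g(u_j)$. Then (7), (8) and a Riemann sum show that $\mathcal Af$ is uniformly within $2\beta+CT\tau$ of $\mathcal Cg(u_j)$. Iterating at most $K+1$ times, and using $2^K\le2T^2$, we obtain
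$$
\|\hat h\|_\infty,\ \|f_1\|_\infty\le2,\qquad\|f_1\|_{\rm BV}\le CT,\qquad\max_j|(\mathcal Af_1)_j-\varphi(u_j)|\lesssim\tau .
$$

**Step 4: products.** Let $f,g$ vanish on $[M]$, and put $\alpha=\mathcal Af$ and $\beta=\mathcal Ag$. Telescoping $i\alpha_i\beta_i-(i-1)\alpha_{i-1}\beta_{i-1}$ gives the exact identity
$$
\mathcal A(f\star g)_j-\alpha_j\beta_j
=\frac1j\sum_{M<i\le j}\Big[(1-\xi_i)\alpha_i\beta_i+\frac{(\xi_if_i-\alpha_i)(\xi_ig_i-\beta_i)}{i-1}\Big].
$$
Suppose $\|f\|_\infty,\|g\|_\infty\le\sigma$. The first part of the sum contributes at most $CT\sigma^2\tau$, by (7) and (8). The second contributes at most $C\sigma^2M^{1/4}/M$.

Let $\sigma_r$, $v_r$ and $e_r$ be the maxima over $1\le k\le2^r$ of
$$
1+\|f_k\|_\infty,\qquad\|f_k\|_{\rm BV},\qquad\max_j|(\mathcal Af_k)_j-U_k(\varphi(u_j))|,
$$
respectively. As long as $e_r\le1$, we have $|\mathcal Af_k|\le3$ for these $k$. Then (6), (8) and the product estimate give
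$$
\sigma_{r+1}\le C\sigma_r,\qquad v_{r+1}\le Cv_r+CT\sigma_r^2,\qquad e_{r+1}\le Ce_r+CT\sigma_r^2\tau .
$$
There are $O(\log(T/\varepsilon))$ rounds. By induction, $\sigma_r,v_r\lesssim1$ and $e_r\lesssim\tau$ in every round. Our lower bound on $M$ ensures that the condition $e_r\le1$ persists.

**Step 5: the prediction.** Take $j=t(M+1)$. Both $f_k$ and the components of $f_{k,i}w(u_i)$ have BV norm $\lesssim1$. Two applications of (7) therefore replace $y_ix_i$ first by $w(u_i)$ and then by $\xi_iw(u_i)$, at a cost $\lesssim\tau$. Summing block by block,
$$
\frac1j\sum_{i\le j}f_{k,i}\,\xi_iw(u_i)
=\sum_{s=1}^t\frac{s(\mathcal Af_k)_{s(M+1)}-(s-1)(\mathcal Af_k)_{(s-1)(M+1)}}t\,w_s .
$$
Step 4 now gives $|\omega_j-w_H|\lesssim\tau$, where $H(s)=\kappa(\varphi(s),\varphi(t))$ for $s\ge1$.

By Lemma A.1, $H$ is nondecreasing, $H(t)=1$, and $H(t-1)\le\exp(-n\Delta_t^4/(48^2T^{10}))$. Lemma A.2 and the inequality $\Delta e^{-a\Delta^4}\le a^{-1/4}$ give
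$$
|w_H-w_t|\le7T^{5/2}n^{-1/4}\le\sqrt\varepsilon/4 .
$$
Since $w_H$ is deterministic, the error $R=\hat y_{t,q}-w_t^\top x_{t,q}$ satisfies $\mathbb E[R^2\mathbf 1_{\mathcal E}]\le\varepsilon/4$.

**Step 6: the complementary event.** The error $R$ is a polynomial in the Gaussian inputs. After the determinant stage all rows have degree at most $2d+3$, and each later layer at most triples the degree. Hence $m:=\deg R\lesssim1$. By Cauchy–Schwarz and hypercontractivity,
$$
\mathbb E[R^2\mathbf 1_{\mathcal E^c}]\le3^me^{-M^{1/9}/2}\,\mathbb ER^2\le\tfrac12\mathbb ER^2 .
$$
It follows that $G_t=\mathbb ER^2\le\varepsilon/2$. $\square$

## F Proof of Theorem 4.3(b)

Put $n=3^L$, $N=t(M+1)$ and $\varepsilon=\sup G_t$. We may assume $\varepsilon\le1$ and $t\ge8n^2$, since otherwise the claim is trivial. Call a quantity *moderate* if its absolute value is at most $(Nd)^{Cn}$.

**Step 1: expanding the output.** By induction on $l$, each coordinate of token $j$ after $l$ layers is a linear combination of nested sums over earlier or equal positions. Each summand is a monomial in the tokens times a monomial in the reciprocals of the positions. Their degrees are at most $3^l$ and $(3^l-1)/2$, respectively. The token at every summation index occurs in the first monomial.

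Take $j=N$, and split the sums according to the order and coincidences of their indices. With $z_j=(x_j,y_j)$, this gives
$$
\hat y_{t,q}=\sum_\alpha x_N^{\alpha_0}\sum_{j_1<\dots<j_k<N}P_\alpha(1/j_1,\dots,1/j_k)\,z_{j_1}^{\alpha_1}\cdots z_{j_k}^{\alpha_k}. \tag{9}
$$
Here $\alpha=(\alpha_0,\dots,\alpha_k)$ runs over lists of multi-indices of total degree at most $n$, with $\alpha_1,\dots,\alpha_k\ne0$, and $\deg P_\alpha\le n$. The number of lists is moderate.

**Step 2: bounded error forces moderate coefficients.** Take $w_s=b_se_1$, with the $b_s$ independent and uniform on $[-1,1]$. Then $\hat y_{t,q}$ is a polynomial of degree at most $2n$ in $Nd+t$ independent variables, and its $L^2$ norm is at most $2$.

Expand it in the orthonormal basis of products of Hermite and Legendre polynomials. The number of basis elements of degree at most $2n$ is moderate. Their monomial coefficients are at most $(Cn)^{2n}$, which is moderate since $n\le N$. Hence all monomial coefficients of $\hat y_{t,q}$ in the variables $(x,b)$ are moderate.

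Suppose $j_1,\dots,j_k$ are demonstrations in distinct blocks. Substituting $y_j=b_sx_{j,1}$ in block $s$ turns the corresponding term of (9) into a monomial that determines both $\alpha$ and $j_1,\dots,j_k$. Therefore $P_\alpha(1/j_1,\dots,1/j_k)$ is moderate.

Since $k(n+1)\le t$, we can give each $j_i$ its own $n+1$ consecutive blocks and let it range over their first positions. This bounds $P_\alpha$ on a product grid in $(0,1]^k$ with gaps at least $N^{-2}$. A divided difference of total order at most $n$ is at most $(2N^2)^n$ times the largest grid value. By Newton interpolation, the absolute coefficients of all the $P_\alpha$ have a moderate sum.

**Step 3: dependence on the change point.** Let $F(s)$ be half the difference between the values of $\mathbb E[\hat y_{t,q}x_{N,1}]$ for the tasks $w=\mathbf 1_se_1$ and $w=-\mathbf 1_se_1$. By Cauchy–Schwarz,
$$
F(t)=0,\qquad|F(s)-1|\le\sqrt\varepsilon\quad(s<t). \tag{10}
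$$

Let $\chi$ be the indicator of demonstration positions. Expectations in (9) factor over positions into Gaussian moments, whose product is moderate. Terms containing no label cancel in $F$. Thus $F(s)$ is a linear combination, with moderate total weight independent of $s$, of sums
$$
\sum_{j_1<\dots<j_k<N}\ \prod_{i=1}^kg_i(j_i)\cdot\mathbf 1\{j_{i_0}>s(M+1)\}. \tag{11}
$$
Here $g_i(j)=j^{-a_i}\chi(j)$ if the $i$th factor contains a label, and $g_i(j)=j^{-a_i}$ otherwise. We have $\sum a_i\le n$, and $i_0$ is the first factor containing a label.

Define $\Sigma_-g(j)=\sum_{i<j}g(i)$ and $\Sigma_+g(j)=\sum_{i<N}g(i)-\sum_{i\le j}g(i)$. Then (11) is the value at $j=s(M+1)$ of
$$
\Sigma_+\Big(g_{i_0}\cdot\Sigma_-\big(g_{i_0-1}\Sigma_-(\cdots)\big)\cdot\Sigma_+\big(g_{i_0+1}\Sigma_+(\cdots)\big)\Big),
$$
where an empty nested sum is $1$. This includes $s=t$, because $\chi(N)=0$.

For functions on $[N]$, put $\nabla g(j)=g(j+M+1)-g(j)$ and
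$$
\|g\|_*=\|g\|_\infty+\sum_{m\ge1}\frac{(t/4)^m}{m!}\ \max_{N/2\le j\le N-m(M+1)}|\nabla^mg(j)|,
$$
with empty maxima equal to zero. The Leibniz rule for differences shows that this norm is submultiplicative. It also has the following properties.

- $\|\chi\|_*=1$, because $\chi$ has period $M+1$.
- $\|1/j\|_*\le2$, because $|\nabla^m(1/j)|\le m!\,(2/t)^m\,(2/N)$ for $j\ge N/2$.
- $\|\Sigma_\pm g\|_*\le2N\|g\|_*$, because $\nabla\Sigma_\pm g(j)$ is, up to sign, a sum of $M+1$ values of $g$ in $[j,j+M+1]$.

Hence there is a number $B=(Nd)^{Cn}$ such that, for every $m$, all $m$th differences of $F$ on the integers of $[t/2,t]$ are at most $B\,m!\,(4/t)^m$.

**Step 4: applying Markov's inequality.** Put $m=\lceil\log_2B\rceil+2=O(n\log(Nd))$ and $\ell=\lfloor t/8\rfloor$. If $m>\ell$, the claim is trivial. Otherwise, let $p$ be the polynomial of degree less than $m$ that interpolates $F(t-i)$ at $i=0,\dots,m-1$. For integers $0\le i\le\ell$, the remainder in Newton's difference formula satisfies
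$$
|F(t-i)-p(i)|\le\binom im B\,m!\,(4/t)^m\le B\,2^{-m}\le1 .
$$
By (10), $|p|\le3$ at these integers, $p(0)=0$ and $p(1)\ge1-\sqrt\varepsilon$. Markov's inequality and Lemma A.4 on $[0,\ell]$ give
$$
\varepsilon\ge1-\frac{24m^2}{\ell}\ge1-\frac{C\,9^L\log^2(2tMd)}t .\qquad\square
$$
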